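# A short convergence proof for projection-free methods on product domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-coordinate Frank-Wolfe variants are hard to analyze because feasibility may force arbitrarily short steps. Bomze, Rinaldi and Zeffiro overcame this with the Short Step Chain procedure, obtaining local linear rates for non-convex objectives under parallel, Gauss-Southwell and random block selection. We give a short, self-contained proof of their theorem. It rests on one geometric fact: a chain cannot stop before its distance from the starting point reaches its smallest slope divided by the Lipschitz constant. No case analysis of the chain is needed, a single estimate covers the three selection rules, and the contraction factor improves. The same fact also gives their active set identification theorem.

**Keywords:** projection-free optimization, block coordinate descent, Kurdyka-Łojasiewicz inequality

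## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathcal C} f(x),\qquad \mathcal C=\mathcal C_{(1)}\times\dots\times\mathcal C_{(m)},\tag{1}$$

where each $\mathcal C_{(i)}\subseteq\mathbb R^{n_i}$ is closed and convex and $\nabla f$ is Lipschitz continuous with constant $L>0$.

When linear minimization over the factors is cheaper than projection, the block-coordinate Frank-Wolfe (FW) method [8] is a natural choice for (1). For strongly convex objectives on a single polytope, the away-step and pairwise variants of FW converge linearly [7]. Their block versions were studied in [9], where a linear decrease is shown at iterates at which no block can produce a drop step. More recent work deals with flexible block activation [4, 5] and with condition numbers of product polytopes [6].

Rinaldi and Zeffiro [10, 11] introduced the Short Step Chain (SSC), which joins consecutive short steps while keeping the gradient fixed. Bomze, Rinaldi and Zeffiro applied it blockwise and proved local linear convergence under a Kurdyka-Łojasiewicz (KL) condition [3, Theorem 1]. Theirs is the only argument for this result that we know. It starts by distinguishing four ways in which a chain can end, and constructs in each an auxiliary point that is no farther from the start than the output is. Five more lemmas lead to two progress estimates for each selection rule and combine them. Localization and convergence of the iterates then draw on [11, Lemmas 4.3 and 8.1, Theorem 4.2].

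The proof given here uses two short lemmas and no result from those papers. It saves work in three places:

- **The four cases disappear.** A chain stays in a convex cone, and near its apex this cone lies in every trust region. Hence the point of smallest slope is always a valid auxiliary point.
- **One progress measure suffices.** Everything is compared with the gain of the linear model, which is additive over blocks. The distance requirement on the auxiliary point becomes unnecessary, and the selection rule enters the rate through one inequality.
- **One telescoping inequality controls the iterates.** It gives their convergence with the constant of [3] and, for the deterministic rules, keeps them in the KL neighborhood.

Several ingredients are inherited. Applying the KL inequality at an auxiliary point is the idea of [10, 11], and the point of smallest slope appears in the fourth case of [10, Proposition 4.1] and [3, Lemma 1]. Assembling such points across blocks, splitting the optimality gap there, and averaging the linear gain over blocks come from [3]. Bounding path length by the decrease of the square root of the gap is the classical Łojasiewicz argument (see, e.g., [1, 2]).

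Section 2 recalls the method. Sections 3 and 4 state the convergence and identification theorems, and Section 5 concludes. Their proofs are in the appendix.

### 1.1 Notation

We write $x^{(i)}$ for the $i$-th block of $x$, $[x]_l$ for its $l$-th coordinate, and $B_\delta(x)$ for an open ball. We set $\hat d=d/\|d\|$ for $d\ne0$, and $\hat 0=0$. For $x$ in a closed convex set, $\pi_x(g)$ is the norm of the projection of $g$ onto the tangent cone at $x$. Projections are nonexpansive, and the tangent cone of a product is the product of the tangent cones. Therefore

$$|\pi_x(g)-\pi_x(g')|\le\|g-g'\|,\qquad \pi_x(g)^2=\sum_{i=1}^m\pi_{x^{(i)}}(g^{(i)})^2.\tag{2}$$

We also use the standard descent lemma: for $x,w\in\mathcal C$,

$$|f(w)-f(x)-\langle\nabla f(x),w-x\rangle|\le\tfrac L2\|w-x\|^2.\tag{3}$$

## 2 The block-coordinate projection-free method

Each block carries a direction rule $\mathcal A$. Given a point $y$ of the block and a vector $g$, the set $\mathcal A(y,g)$ is $\{0\}$ if $\pi_y(g)=0$. Otherwise it consists of feasible directions $d$ with $\langle g,d\rangle>0$. We call $\langle g,\hat d\rangle$ the *slope* of $d$. The method of [3] reads as follows.

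> **Algorithm 1 (block-coordinate method).** Start from $x_0\in\mathcal C$. For $k=0,1,\dots$:
> 1. Choose $\mathcal M_k\subseteq\{1,\dots,m\}$.
> 2. Set $x_{k+1}^{(i)}=\mathrm{SSC}(x_k^{(i)},-\nabla f(x_k)^{(i)})$ for $i\in\mathcal M_k$, and leave the other blocks unchanged.

> **Algorithm 2 ($\mathrm{SSC}(x,g)$).** Start from $y_0=x$. For $j=0,1,\dots$:
> 1. Select $d_j\in\mathcal A(y_j,g)$. If $d_j=0$, return $y_j$.
> 2. Set $\alpha_j=\min(\alpha^{(j)}_{\max},\beta_j)$ and $y_{j+1}=y_j+\alpha_jd_j$.
> 3. If $\alpha_j=\beta_j$, return $y_{j+1}$.

The sequence $\{x_k\}$ is constant once it reaches a stationary point, so we omit the stopping test. In Algorithm 2, $\alpha^{(j)}_{\max}>0$ is the maximal stepsize of the rule, which preserves feasibility. The auxiliary stepsize $\beta_j$ comes from a trust region, the intersection of two balls:

$$\Omega_j=\{w:\ L\|w-x\|^2\le\langle g,w-x\rangle,\quad L\|w-x\|\le\langle g,\hat d_j\rangle\}.\tag{4}$$

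As in [11, (4.2)], $\beta_j=\max\{\beta\ge0:y_j+\beta d_j\in\Omega_j\}$ if $y_j\in\Omega_j$, and $\beta_j=0$ otherwise.

Every point $y_j$ of a chain with output $z$ satisfies

$$L\|y_j-x\|^2\le\langle g,y_j-x\rangle\le\langle g,z-x\rangle.\tag{5}$$

The first inequality holds because $y_0=x$ and each $y_{j+1}$ either equals $y_j$ or lies in the convex set $\Omega_j$. The second holds because all slopes are nonnegative.

### 2.1 Block selection strategies

Three choices of $\mathcal M_k$ are considered in [3].

- **Parallel:** $\mathcal M_k=\{1,\dots,m\}$.
- **Gauss-Southwell (GS):** $\mathcal M_k=\{i\}$, where $i$ maximizes $\langle g^{(i)},\mathrm{SSC}(x_k^{(i)},g^{(i)})-x_k^{(i)}\rangle$ for $g=-\nabla f(x_k)$.
- **Random:** $\mathcal M_k=\{i\}$, where $i$ is drawn uniformly and independently of the past.

We put $p=1$ for parallel selection and $p=1/m$ for the other two.

## 3 Convergence analysis

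A direction rule satisfies the *angle condition* with constant $\tau>0$ if

$$\langle g,\hat d\rangle\ge\tau\,\pi_y(g)\qquad\text{for all feasible }y,\text{ all }g,\text{ and all }d\in\mathcal A(y,g).\tag{6}$$

For example, the away-step, pairwise and in-face variants of FW on polytopes satisfy (6) and have finite chains [11]. The condition on the objective is the following local KL inequality.

**Assumption 1.** The point $x_*\in\mathcal C$ is stationary, and there are $\mu,\eta,\delta>0$ such that

$$\pi_x(-\nabla f(x))^2\ge2\mu\,[f(x)-f(x_*)]\tag{7}$$

for all $x\in\mathcal C\cap B_\delta(x_*)$ with $f(x_*)<f(x)<f(x_*)+\eta$.

The rates depend on the number

$$\kappa=\frac{L(1+\tau)^2}{\mu\tau^2}.$$

**Theorem 1.** *Let Assumption 1 hold, and let $\{x_k\}$ come from Algorithm 1 with any of the three selection strategies. Suppose that:*

- *all blocks satisfy (6) with a common $\tau>0$;*
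- *every call of the SSC is finite;*
- *$f\ge f(x_*)$ on the connected component $U_0$ of $\{x\in\mathcal C:f(x)\le f(x_0)\}$ that contains $x_0$.*

*For random selection, suppose also that some radius $\delta$ admissible in Assumption 1 satisfies*

$$\min\{f(x):x\in\mathcal C,\ \|x-x_*\|=\delta\}>f(x_*).\tag{8}$$

*Fix $q$ with $1-\frac{p}{\kappa+3}\le q<1$. Then there is $\tilde\delta>0$, independent of $x_0$, such that for $x_0\in B_{\tilde\delta}(x_*)$ the iterates converge almost surely to a point $\tilde x_*$ with $f(\tilde x_*)=f(x_*)$, and*

$$\mathbb E[f(x_k)-f(x_*)]\le q^k\,[f(x_0)-f(x_*)],\tag{9}$$

$$\mathbb E\|x_k-\tilde x_*\|\le\frac{\sqrt{2-2q}}{\sqrt L\,(1-\sqrt q)}\;q^{k/2}\,[f(x_0)-f(x_*)]^{1/2}.\tag{10}$$

*For parallel and GS selection these statements are deterministic, and the expectations can be dropped.*

*In particular, if $\mu\le L$, or more generally if $\kappa\ge1$, then $\kappa+3\le4\kappa$, so $q$ may be taken equal to the corresponding rate of [3]:*

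$$q_P=1-\frac{\mu\tau^2}{4L(1+\tau)^2},\qquad q_{GS}=q_R=1-\frac{\mu\tau^2}{4mL(1+\tau)^2}.$$

**Remark 1.** Theorem 1 contains [3, Theorem 1] once a misprint is corrected and two conventions from its proof are made explicit. Each adjustment is necessary, as the following examples with FW directions on intervals ($\tau=1$) show.

(a) The exponent $1/2$ on the last factor of (10) is missing in [3]. Without it, the case $k=0$ for $f(x)=x^2/2$ on $[-1,1]$ would bound $|x_0|$ by a constant times $x_0^2$.

(b) The inequality $\mu\le L$ is used in the proof of [3, Lemma 6], and the rates stated there need some such restriction. For $f(x)=x$ on $[0,1]$, Assumption 1 holds at $0$ for every $\mu$, with $\eta=1/(2\mu)$, while $q_P<0$ for large $\mu$. The rate $1-p/(\kappa+3)$ is valid for every $\mu>0$.

(c) The proof in [3] uses the same radius in (8) and in Assumption 1, as we do. An unrelated radius is not enough. Take $f(s,t)=s^2t^2$ on $[0,3]\times[0,1]$ and $x_*=(1,0)$. Then (7) holds with $\mu=\delta=1/2$, and (8) holds with radius $\sqrt5$. Starting at $(1,\varepsilon)$, the two possible updates multiply $s$ by $1-2t^2/L$ and $t$ by $1-2s^2/L$. With positive probability the first updates all concern $s$ and bring it below $\varepsilon$. Every later step multiplies $f$ by at least $(1-2\varepsilon^2/L)^2$, so no fixed $q<1$ satisfies (9) for all small $\varepsilon$.

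## 4 Active set identification

Now let every $\mathcal C_{(i)}$ be a standard simplex, with vertices $e_l$. At a non-stationary point $y$, the away-step rule (AFW) maximizes $\langle g,d\rangle$ over two kinds of directions: $v-y$, with $v$ a maximizer of $\langle g,\cdot\rangle$ on the simplex, and $y-e_l$, with $l\in\operatorname{supp}(y)$. *Strict complementarity* at $x_*$ means that, in each block, the largest entries of $-\nabla f(x_*)^{(i)}$ are exactly those indexed by $\operatorname{supp}(x_*^{(i)})$.

The lemma behind Theorem 1 also yields [3, Theorem 2].

**Theorem 2.** *Let $\mathcal C$ be a product of simplices, let Algorithm 1 use the AFW in every block, and let strict complementarity hold at $x_*$. Then $x_*$ has a neighborhood $U$ such that $x_k\in U$ implies $\operatorname{supp}(x_{k+1}^{(i)})=\operatorname{supp}(x_*^{(i)})$ for all $i\in\mathcal M_k$.*

## 5 Conclusions

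Linear convergence and active set identification for the method of [3] have a common source: the displacement of a chain is bounded below in terms of its smallest slope. Together with (5), this is all that the convergence proof needs to know about the SSC. A selection rule affects the rate only through the fraction $p$ of the available linear gain that it collects.

## 6 Appendix

### 6.1 Proof of the convergence theorem

The first lemma concerns one block and involves neither $f$ nor the angle condition.

**Lemma 1.** *Let $z=\mathrm{SSC}(x,g)$, and let $d_0,\dots,d_T$ be all the directions selected in this call. Then*

$$L\|z-x\|\ \ge\ s:=\min_{0\le j\le T}\langle g,\hat d_j\rangle.$$

*Proof.* Suppose that $L\|z-x\|<s$. Then $d_T\neq0$, so $z=y_T+\beta_Td_T$. The convex cone $\{v:\langle g,v\rangle\ge s\|v\|\}$ contains every $d_j$, and hence contains $v_t=z+td_T-x$ for all $t\ge0$. For all small $t\ge0$ we therefore have

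$$L\|v_t\|\le s\le\langle g,\hat d_T\rangle,\qquad L\|v_t\|^2\le s\|v_t\|\le\langle g,v_t\rangle,$$

that is, $z+td_T\in\Omega_T$. Taking $t=0$ shows that $y_T\in\Omega_T$, since otherwise $\beta_T=0$ and $z=y_T\notin\Omega_T$. Taking $t>0$ now contradicts the maximality of $\beta_T$. ∎

For the rest of this subsection the hypotheses of Theorem 1 are in force. Write $h=f-f(x_*)$ and $g_k=-\nabla f(x_k)$. For the analysis, run the SSC from $x_k$ in every block before $\mathcal M_k$ is chosen. Let $z_k^{(i)}$ be the output in block $i$, and let $u_k^{(i)}$ be a point of that chain at which a direction of smallest slope was selected. The available linear gain is

$$D_k=\langle g_k,z_k-x_k\rangle.$$

Let $w\in\{u_k,z_k,x_{k+1}\}$. Each block of $w$ is a point of the corresponding chain, so summing (5) over the blocks gives

$$L\|w-x_k\|^2\le\langle g_k,w-x_k\rangle\le D_k.\tag{11}$$

By (3), this implies

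$$\tfrac L2\|w-x_k\|^2\le\tfrac12\langle g_k,w-x_k\rangle\le h(x_k)-h(w)\le\tfrac32D_k.\tag{12}$$

By convexity, (11) holds along the whole segment from $x_k$ to $w$. Hence so does (12), and $f\le f(x_k)$ on that segment. By induction, all $x_k$ and $u_k$ lie in $U_0$, where $0\le h\le h(x_0)$.

The second lemma bounds the optimality gap by the linear gain.

**Lemma 2.** *If $h(x_0)<\eta$ and $u_k\in B_\delta(x_*)$, then $h(x_k)\le\frac{\kappa+3}{2}D_k$.*

*Proof.* We omit the index $k$. By (6) and Lemma 1, $\tau\pi_{u^{(i)}}(g^{(i)})\le L\|z^{(i)}-x^{(i)}\|$ in every block. Squaring and summing with (2) gives $\tau\pi_u(g)\le L\|z-x\|$. Hence

$$\pi_u(-\nabla f(u))\le\frac L\tau\|z-x\|+L\|u-x\|\le\frac{1+\tau}{\tau}\sqrt{LD},$$

where the first inequality uses (2) and the Lipschitz continuity of $\nabla f$, and the second uses (11). Now (7), which is trivial if $h(u)=0$, yields $h(u)\le\frac\kappa2D$. It remains to add $h(x)-h(u)\le\frac32D$ from (12). ∎

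*Proof of Theorem 1.* Take $\tilde\delta$ so small that $h(x_0)<\eta$, and put

$$a_k=\sqrt{\mathbb E\,h(x_k)},\qquad c=\sqrt{\frac2L\cdot\frac{1+\sqrt q}{1-\sqrt q}}=\frac{\sqrt{2-2q}}{\sqrt L\,(1-\sqrt q)}.$$

*One iteration.* The gain $D_k$ is a sum of $m$ block gains. Parallel selection collects all of them, GS the largest, and random selection their average in conditional expectation. In each case $\mathbb E\langle g_k,x_{k+1}-x_k\rangle\ge p\,\mathbb ED_k$.

Suppose that $u_k\in B_\delta(x_*)$ for every outcome. Then (12) and Lemma 2 give

$$a_k^2-a_{k+1}^2\ge\frac p2\,\mathbb ED_k\ge\frac{p}{\kappa+3}\,a_k^2,\qquad\text{so}\qquad a_{k+1}\le\sqrt q\,a_k.\tag{13}$$

Thus $a_k+a_{k+1}\le\frac{1+\sqrt q}{1-\sqrt q}(a_k-a_{k+1})$. By Jensen's inequality and (12),

$$\mathbb E\|x_{k+1}-x_k\|\le\sqrt{\tfrac2L\,(a_k^2-a_{k+1}^2)}\le c\,(a_k-a_{k+1}).\tag{14}$$

*Localization.* We show that $u_k\in B_\delta(x_*)$ for all $k$ once $\tilde\delta$ is small enough.

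For random selection, choose $\tilde\delta\le\delta$ so that $f(x_0)$ is below the minimum in (8). The connected set $U_0$ then contains a point of $B_\delta(x_*)$ and misses its boundary, so $u_k\in U_0\subseteq B_\delta(x_*)$.

For the deterministic rules, choose $\tilde\delta$ so that $\|x_0-x_*\|+ca_0<\delta$, and argue by induction. If the claim holds for all indices below $k$, then (14) gives $\|x_k-x_0\|\le c(a_0-a_k)$. From (12) and $h(u_k)\ge0$ we get $\|u_k-x_k\|\le\sqrt{2/L}\,a_k\le ca_k$. Therefore $\|u_k-x_*\|\le\|x_0-x_*\|+ca_0<\delta$.

*Conclusion.* Inequalities (13) and (14) thus hold for all $k$. The first gives (9), and the second telescopes to

$$\mathbb E\sum_{j\ge k}\|x_{j+1}-x_j\|\le c\,a_k\le c\,q^{k/2}a_0.$$

So the path almost surely has finite length, and its limit $\tilde x_*$ satisfies (10). Finally, $0\le h(\tilde x_*)\le h(x_k)$ for all $k$, so (9) forces $h(\tilde x_*)=0$ almost surely. ∎

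### 6.2 Proof of the identification theorem

*Proof of Theorem 2.* The chains are finite, because a maximal away step shrinks the support and a maximal FW step reaches a maximizer of the linear function. Fix a block $i$, and write $x=x_k^{(i)}$, $g=-\nabla f(x_k)^{(i)}$, $z=\mathrm{SSC}(x,g)$ and $S=\operatorname{supp}(x_*^{(i)})$. Define $r\ge0$ by $Lr^2=\max_l[g]_l-\langle g,x\rangle$. Then $\|z-x\|\le r$ by (5).

The number $r$ depends continuously on $x_k$ and vanishes at $x_k=x_*$. By strict complementarity, the inequalities

$$[x]_l>r\quad(l\in S),\qquad\langle g,x\rangle-[g]_l>\sqrt2\,Lr\quad(l\notin S)$$

hold at $x_k=x_*$, and hence on a neighborhood of $x_*$. There, the first group gives $S\subseteq\operatorname{supp}(z)$.

Suppose that $[z]_l>0$ for some $l\notin S$. Since $[g]_l$ is not a largest entry of $g$, no AFW step can make a zero $l$-th coordinate positive. Thus $l\in\operatorname{supp}(y_j)$ for every $j$, and the direction $y_j-e_l$ is always available. Consequently

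$$\langle g,d_j\rangle\ge\langle g,y_j\rangle-[g]_l\ge\langle g,x\rangle-[g]_l>\sqrt2\,Lr.$$

As $\|d_j\|\le\sqrt2$, every slope exceeds $Lr\ge L\|z-x\|$, contradicting Lemma 1. Hence $\operatorname{supp}(z)=S$. Intersecting the neighborhoods obtained for the $m$ blocks gives $U$. ∎
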